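# The Price of Boundary Seeking in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary-Seeking Policy Gradient (BSPG) improves reward while steering the expected cost toward its limit from both sides. With exact gradients, its mean squared constraint residual over $T$ rounds is known to be $O(1/\sqrt T)$. We determine the best residual attainable by any method that starts on the boundary and must find an $\epsilon$-stationary policy on it. With exact gradients, the optimal mean squared residual is $\Theta((\epsilon T)^{-4})$, so the cumulative residual vanishes as the run gets longer. With sampled trajectories, running longer does not help: the optimal cumulative squared residual is $\Theta(1/\epsilon)$ for every horizon from order $\epsilon^{-3}$ to $\exp(\Theta(1/\epsilon))$. Both ends of this range are sharp. The lower bounds hold for all randomized methods, on three-state constrained MDPs with a known policy class. A filtered version of BSPG attains the sampled bound.

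## I. Introduction

Safe reinforcement learning is usually modeled by a Constrained Markov Decision Process (CMDP) [2]. If every unconstrained optimum is infeasible, every constrained optimum spends the whole cost budget. Fan, Zhu, Zhang, and Wei [1] build BSPG on this fact. Their update adds a tangential reward step to a normal step that reduces the signed residual $\delta=J_c-d$. They propose $|\delta|$ as a training diagnostic. For exact gradients, they bound the mean of $\delta^2$ over $T$ iterations by $O(1/\sqrt T)$, and they leave the sampled case open.

How far can this bound be improved? A method that never leaves a known boundary point has zero residual, so the question needs a requirement on reward. We ask that the method reach stationarity $\epsilon$ along the boundary, and we charge it for every policy it executes.

One might expect that moving slowly makes this charge as small as desired. We show that this is true for exact gradients and false for sampled ones, unless the run is exponentially long. Our contributions are:

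1. We prove that sampled feedback forces $\sum_t\mathbb E\delta_t^2=\Omega(1/\epsilon)$ and $\sum_t\mathbb E|\delta_t|=\Omega(\epsilon^{-2})$ for all $T\le\exp(c/\epsilon)$. We also show that an exponential limit on $T$ is necessary for the first bound.
2. We give a version of BSPG that uses one trajectory per update and matches both bounds without logarithmic factors.
3. We determine the optimal residual for exact feedback. At the usual accuracy $\epsilon\asymp T^{-1/2}$, its mean square is $\Theta(T^{-2})$.

## II. Related Work

**Tangential–normal methods** go back at least to Rosen [3], and Schechtman et al. [4] give complexity bounds for a modern version. Our exact-gradient upper bound is the classical predictor–corrector argument for such methods. For sampled equality constraints, Alacaoglu and Wright [5] obtain $\tilde O(\epsilon^{-5})$ samples, and Cui et al. [6] obtain $O(\epsilon^{-3})$ with Lipschitz Hessians. These complexity bounds concern the returned point. Barrier methods [7] keep every policy feasible, but do so by leaving slack.

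**Lower bounds for stationarity** [8], [9] hide a chain that must be discovered link by link, and we borrow this idea. Paczolay et al. [10] obtain such bounds for policy gradients with black-box feedback. These results count queries. They do not limit the residual of a method that may use far more queries than it needs. Aggarwal [11] proves regret–violation lower bounds for online convex problems with noisy constraint values, where violation is one-sided.

**Regulation under noise** is the closest statistical precedent. Lai and Robbins [12] study the cumulative squared error of locating one fixed root, which grows like $\log T$. Balancing averaging against drift is classical in tracking [13]. In our problem the learner chooses its own path and speed, so the lower bound must cover every such choice. Our algorithm combines the linearized value filter of Ruszczyński [14] with normalized and Hessian-corrected momentum [15], [16].

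## III. Preliminaries

Consider a discounted CMDP with cost limit $d$ and a known policy class $\{\pi_\theta:\theta\in\mathbb R^p\}$. The expected discounted reward $J_r$ and cost $J_c$ are scaled to $[0,1]$ and have gradients $g_r,g_c$. As in [1], let
$$\delta=J_c-d,\qquad g_r^\perp=g_r-\frac{\langle g_r,g_c\rangle}{\|g_c\|^2}g_c .$$
The assumptions below share one constant $K\ge1$. The first two are uniform versions of those in [1], with a start on the boundary.

**Assumption 1 (Smoothness).** The gradients $g_r,g_c$ are $K$-Lipschitz and have norm at most $K$.

**Assumption 2 (Regular boundary).** We have $\delta(\theta_0)=0$, and $\|g_c\|\ge1/K$ wherever $|\delta|\le1/K$.

**Assumption 3 (Gradient estimates).** Known formulas turn one trajectory of $\pi_\theta$ into unbiased estimates $\tilde\delta,\tilde g_r,\tilde g_c$ with second moments at most $K^2$.

**Assumption 4 (Hessian estimates).** The Hessians of $J_r,J_c$ are $K$-Lipschitz. One trajectory also gives unbiased estimates $\tilde H_r,\tilde H_c$ of them, whose operator norms have second moments at most $K^2$.

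A *method* chooses $\theta_1,\dots,\theta_T$ by any adaptive, possibly randomized rule. After each $\theta_t$ with $0\le t<T$, it receives one of two kinds of feedback:

- *Exact feedback* consists of $J_r,J_c,g_r,g_c$ at $\theta_t$.
- *Sampled feedback* is one complete trajectory of $\pi_{\theta_t}$. A minibatch is obtained by repeating a parameter.

A parameter $\theta$ is an *$\epsilon$-solution* if
$$|\delta(\theta)|\le\epsilon,\qquad\|g_r^\perp(\theta)\|\le\epsilon,\qquad J_r(\theta)\ge J_r(\theta_0)-\tfrac1{20}.$$
The last condition excludes flat regions of poor reward. A method is *$\epsilon$-correct* on a family of instances if, on each of them, $\theta_T$ is an $\epsilon$-solution with probability at least $1/2$. With $\delta_t=\delta(\theta_t)$, its cumulative residuals are
$$R_q=\sum_{t=1}^T\mathbb E|\delta_t|^q,\qquad q\in\{1,2\}.$$
The finite-horizon bound of [1] reads $R_2/T=O(1/\sqrt T)$.

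Throughout, $c$ and $C$ are positive constants that depend only on $K$, and $\epsilon$ is smaller than such a constant.

## IV. Limits of Boundary Tracking

In both theorems of this section, $K$ equals an absolute constant $K_0$.

**Theorem IV.1 (Sampled feedback).** There are a policy class and a family of three-state CMDPs satisfying Assumptions 1–4 with the following property. Every $\epsilon$-correct method with sampled feedback and $T\le\exp(c/\epsilon)$ has, in the worst case,
$$R_1\ge c\,\epsilon^{-2},\qquad R_2\ge c\,\epsilon^{-1}.$$
Such a method exists only if $T\ge c\epsilon^{-3}$.

**Theorem IV.2 (Exact feedback).** For every $T\ge\epsilon^{-2}$, there are a two-parameter policy class and a family of three-state CMDPs satisfying Assumptions 1–2 with the following property. Every $\epsilon$-correct method with exact feedback has, in the worst case,
$$R_1\ge c\,\epsilon^{-2}T^{-1},\qquad R_2\ge c\,\epsilon^{-4}T^{-3}.$$

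### A. The Hard CMDPs

The states are *start*, *hazard*, and *sink*, and $\gamma=d=1/2$. Only the start state offers a choice. Its actions are pairs $(a,\iota)$, with $a$ in a finite set and $\iota\in\{0,1\}$.

Such an action costs $3\iota/4$. It leads to the hazard with probability $u(a)$, and otherwise to the sink. The hazard costs $1/2$ and leads to the sink, which is absorbing and free. Every reward equals half the corresponding cost, plus $\phi(a)/2$ at the start state, where $\phi(a)\in[0,1]$ is a *bonus*.

One coordinate $y$ of $\theta$ sets $\Pr(\iota=1)=\sigma(y)$, where $\sigma$ is the logistic function. The other coordinates determine the law of $a$, which is drawn independently of $\iota$. With $f=\mathbb E\phi(a)$ and $h=\mathbb Eu(a)$,
$$J_c=\frac{3\sigma(y)+h}{4},\qquad J_r=\frac{f+J_c}{2}.\tag{1}$$
Every unconstrained optimum has $\iota=1$ and is infeasible, while $\iota=0$ is feasible. The boundary optimality theorem of [1] therefore applies to these CMDPs.

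**Lemma IV.3.** Suppose Assumption 1 holds with $K=K_0\ge10$, and that $y=0$ and $h=1/2$ at $\theta_0$. Then Assumption 2 holds. For $\epsilon\le1/40$, every $\epsilon$-solution satisfies
$$f\ge f(\theta_0)-\tfrac18,\qquad\|\nabla f\|\le20K_0\epsilon .$$

*Proof.* By (1), $\delta(\theta_0)=0$. If $|\delta|\le1/8$, then $\sigma(y)\in[1/6,5/6]$, so $\partial_y\delta\ge1/10$. This gives Assumption 2. Since $\nabla f$ has no $y$-component,
$$\langle\nabla f,g_c\rangle^2\le\|\nabla f\|^2\big(\|g_c\|^2-(\partial_y\delta)^2\big).$$
Hence $\|g_r^\perp\|\ge\|\nabla f\|\,\partial_y\delta/(2\|g_c\|)\ge\|\nabla f\|/(20K_0)$. Finally, $f=2J_r-J_c\ge f(\theta_0)-1/10-\epsilon$. ∎

Both policy classes use randomized rounding. Let $U$ have density proportional to $(1-t^2)^5$ on $[-1,1]$, with distribution function $\chi$. Write $[x]_n$ for $\lfloor x\rfloor$ clipped to $\{0,\dots,n\}$, and let $\nu_k(x)=\Pr([x+U]_n=k)$. The density is symmetric and unimodal, and $\chi(1-\chi)$ vanishes to order six at $\pm1$. This gives three facts:

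- **(F1)** $\Pr([x+U]_n\ge k)=\chi(x-k)$ for $1\le k\le n$.
- **(F2)** $[x+U]_n$ is within $1$ of $[x]_n$, and equals it with probability at least $1/2$.
- **(F3)** The first three derivatives of $\chi$ are bounded by $C\sqrt{\chi(1-\chi)}$, and those of $\nu_k$ by $C\sqrt{\nu_k}$.

### B. Exact Feedback

*Proof of Theorem IV.2.* Let $n=\lfloor c_0/\epsilon\rfloor$ for a small absolute constant $c_0\le1$. Let $\theta=(x,y)$ and $\theta_0=0$. Put $w_0=n/(4T)$, and call the numbers $w=2^iw_0\le n$, $i\ge0$, *scales*.

The action $a$ consists of a bonus bit and a *site*. The bonus bit equals one with probability $f=\sigma(x/n)$. For each scale $w$, with probability $w_0w$ the site is $(w,[x/w+U]_{\lceil n/w\rceil})$. These probabilities sum to at most $n^2/(2T)\le1/2$, and the remainder goes to a default site.

Set $u=1/2$ at the default site and at all sites $(w,0)$. At every other site, draw $u$ independently and uniformly from $\{0,1\}$. Then $h(0)=1/2$ and $|h''|\le C\sum_w w_0/w\le C$. As $h$ is bounded, $h'$ is bounded too. So Lemma IV.3 applies with an absolute $K_0$.

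An $\epsilon$-solution has $f\ge3/8$, so $x>-n$. For small $c_0$ we have $f'\ge\sigma'(1)/n>20K_0\epsilon$ on $[-n,n]$. Thus every $\epsilon$-solution has $x>n$.

Let $M_t=\min\{n,\max_{\tau\le t}x_\tau\}$ and $D_t=M_t-M_{t-1}$. Suppose $D_t\ge2w_0$. Choose the scale with $2w\le D_t<4w$, and let $k=[x_t/w]_{\lceil n/w\rceil}$. Then
$$(k-1)w>M_t-2w\ge M_{t-1}=\max_{\tau<t}x_\tau\ge0 .$$
By (F1), site $(w,k)$ has probability zero near every earlier iterate. Given the past, its value $u$ is therefore still uniform and independent of the other values. By (F2), flipping it changes $\delta_t$ by at least $w_0w/8$. Hence
$$\mathbb E\big[|\delta_t|\mid\text{past}\big]\ge w_0w/16\ge w_0D_t/64 .$$

On success, $\sum_tD_t=n$, while $2w_0T=n/2$. Averaging over the instances,
$$R_1\ge\frac{w_0}{64}\,\mathbb E\sum_t(D_t-2w_0)_+\ge\frac{n^2}{1024\,T}.$$
Cauchy–Schwarz gives $R_2\ge R_1^2/T$. ∎

### C. Sampled Feedback

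Theorem IV.1 is proved in Appendix A, and the idea is as follows. The bonus hides a sequence of keys, which forces the method to spend time in a constant fraction of $n\asymp1/\epsilon$ layers. Each layer has its own unknown hazard probability. After a large number $N$ of visits, the squared uncertainty about that probability is of order $1/N$. The $N$ visits thus contribute at least a constant to $R_2$, however large $N$ is.

The difficulty is that a method can jump, change speed, or study a layer from a neighboring one while giving it very small probability. A potential function handles all these strategies together.

**Remark IV.4 (Safe methods).** If every executed policy is feasible, then $|\delta_t|$ is unused budget. Theorem IV.1 shows that such a method must leave a total of $\Omega(\epsilon^{-2})$ unused. Part of the conservatism that motivates BSPG is therefore unavoidable.

## V. Filtered Boundary-Seeking Policy Gradient

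### A. The Exact Update

Let $\alpha=4/(\epsilon T)$. While $\|g_r^\perp\|>\epsilon$, take the step
$$\Delta=\alpha\frac{g_r^\perp}{\|g_r^\perp\|}-\delta\frac{g_c}{\|g_c\|^2},\tag{2}$$
and afterwards stay in place. This is BSPG with a normalized tangential step and a full Newton correction in the normal direction.

### B. The Sampled Update

The residual estimate in [1] combines a critic with a correction from the current batch. We instead average over past rounds, and move the running average with the policy by means of the sampled cost gradient.

Let $N=\lfloor T/2\rfloor$ and $\alpha=10/(\epsilon N)$. Under Assumption 4, set $\kappa=\alpha$. Without it, set $\kappa=\alpha^{2/3}$ and $\tilde H_r=\tilde H_c=0$. In both cases the normal gain is $\eta=\sqrt{\kappa/\alpha}$.

**Algorithm 1 (Filtered BSPG).**

1. Average $\lceil1/\kappa\rceil$ estimates at $\theta_0$ to obtain $\hat g_r,\hat g_c$. Set $\hat\delta=0$.
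2. Repeat $N$ times:
   - If $\|\hat g_c\|<1/(2K)$ or $\eta|\hat\delta|>1/(2K)$, *abort* and execute $\theta_0$ in all remaining rounds.
   - Form $\hat g_r^\perp$ from $\hat g_r,\hat g_c$. With the convention $0/0=0$, set
   $$\Delta=\alpha\left(\frac{\hat g_r^\perp}{\|\hat g_r^\perp\|}-\eta\hat\delta\frac{\hat g_c}{\|\hat g_c\|^2}\right).$$
   - Draw one trajectory at $\theta$. For $\diamond\in\{r,c\}$, update
   $$\hat\delta\leftarrow(1-\alpha)\hat\delta+\alpha\tilde\delta+\langle\tilde g_c,\Delta\rangle,\qquad\hat g_\diamond\leftarrow(1-\kappa)\hat g_\diamond+\kappa\tilde g_\diamond+\tilde H_\diamond\Delta .$$
   - Set $\theta\leftarrow\theta+\Delta$.
3. Choose one of the $N$ parameters executed in step 2 uniformly at random, and execute it in all remaining rounds.

## VI. Theoretical Analysis

We now show that these updates attain the lower bounds. The proofs are in Appendices B–D.

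**Theorem VI.1 (Exact tracking).** Under Assumptions 1–2, if $T\ge16K^3\epsilon^{-2}$, then update (2) returns an $\epsilon$-solution, and $|\delta_t|\le16K(\epsilon T)^{-2}$ in every round.

**Theorem VI.2 (Sampled tracking).** Suppose that Assumptions 1–3 hold and $T\ge C\epsilon^{-4}$, or that Assumptions 1–4 hold and $T\ge C\epsilon^{-3}$. Then Algorithm 1 is $\epsilon$-correct, and $\mathbb E\delta_t^2\le C/(\epsilon T)$ in every round.

**Corollary VI.3 (Minimax residual).** For fixed $K\ge K_0$, the optimal worst-case residuals of $\epsilon$-correct methods are:

| Feedback | Horizon | $R_1$ | $R_2$ |
|---|---|---|---|
| Exact, Assumptions 1–2 | $T\ge C\epsilon^{-2}$ | $\Theta(\epsilon^{-2}T^{-1})$ | $\Theta(\epsilon^{-4}T^{-3})$ |
| Sampled, Assumptions 1–4 | $C\epsilon^{-3}\le T\le\exp(c/\epsilon)$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-1})$ |

Under Assumptions 1–3 alone, the sampled value of $R_2$ is still $\Theta(\epsilon^{-1})$ for $C\epsilon^{-4}\le T\le\exp(c/\epsilon)$.

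Only the sampled upper bound on $R_1$ needs a further argument. Wait at $\theta_0$, and run Algorithm 1 in the last $T_0=\lceil C\epsilon^{-3}\rceil$ rounds. This gives $R_1\le C\sqrt{T_0/\epsilon}=O(\epsilon^{-2})$.

**Remark VI.4 (Comparison with BSPG).** The quantity bounded by $O(T^{-1/2})$ in [1] is $R_2/T$. With exact feedback and $\epsilon\asymp T^{-1/2}$, its optimal order is $T^{-2}$. With sampled feedback, it is $T^{-3/4}$ at the stochastic-gradient accuracy $\epsilon\asymp T^{-1/4}$, and $T^{-2/3}$ at the variance-reduced accuracy $\epsilon\asymp T^{-1/3}$.

The next result shows that the bound $R_2\ge c/\epsilon$ fails as soon as $\epsilon\log T\to\infty$.

**Theorem VI.5 (Exponentially long runs).** Under Assumptions 1–4, for every $\Lambda\ge1$ and $T\ge\exp(C\Lambda/\epsilon)$, some $\epsilon$-correct method with sampled feedback has $R_2\le C/(\Lambda^3\epsilon)$.

**Remark VI.6 (Scope).** Starting on the boundary isolates the residual caused by reward improvement, and we do not analyze an initial approach phase. The bounds are worst-case over policy classes. The class in Theorem IV.1 has $O(\epsilon^{-3})$ parameters and exponentially many actions, and particular classes may be easier. Theorem IV.2 assumes Lipschitz gradients only. As in [1], stationarity on the boundary does not certify the sign of the multiplier.

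## VII. Conclusion

We determined how closely a policy optimization method can follow an active constraint while it improves reward. With exact gradients, the residual comes from curvature and vanishes as the steps shrink. With sampled trajectories, reaching stationarity $\epsilon$ costs a cumulative squared residual of order $1/\epsilon$ at every sufficient horizon up to $\exp(c/\epsilon)$. The tangential–normal update of BSPG attains this limit once its estimates are filtered along the path.

## Appendix

### A. Proof of Theorem IV.1

Let $n=\lfloor c_0/\epsilon\rfloor$ for a small absolute constant $c_0$, let $b=n^2$, and assume $T\le2^{n/4}$. Since $\epsilon$ is small, $n$ is large.

**Keys.** Let $\mathcal C\subset\{\pm1/n\}^b$ be a maximal set with pairwise inner products at most $1/2$. Its elements are unit vectors. By Hoeffding's inequality, a fixed element has inner product above $1/2$ with at most a fraction $\exp(-b/8)$ of the cube. Maximality gives $|\mathcal C|\ge\exp(b/8)$.

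Say that $z\in\mathbb R^b$ *points to* $w\in\mathcal C$ if $\|z\|^2\le1.05$ and $\langle z,w\rangle\ge0.9$. No $z$ points to two keys $w,w'$, because that would give $1.8\le\|z\|\|w+w'\|\le\sqrt{3.15}$. Define
$$A(z)=\chi(41-40\|z\|^2),\qquad B_w(z)=\chi(40\langle z,w\rangle-37).$$
Then $A=1$ if $\|z\|\le1$, and $B_w=1$ if $\langle z,w\rangle\ge0.95$. The product $AB_w$ vanishes unless $z$ points to $w$.

**Policy class.** The parameter is $\theta=(x,y,z_{-1},\dots,z_{n+2})$ with $z_j\in\mathbb R^b$. The action $a$ is drawn in three stages.

1. Draw a *layer* $k=[x+U]_n$.
2. If $k\ge1$, present key $w$ with probability $\Gamma_{k,w}=B_w(z_k)\prod_jA(z_j)$. With the remaining probability, or if $k=0$, present no key.
3. If a key is presented, draw a *probe* $(j,i,v)$. The block $j$ is uniform on $\{k-2,\dots,k+2\}$, the index $i$ is uniform on $\{1,\dots,b\}$, and the sign $v=\pm1$ has probability $(2+vz_{j,i})/4$.

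**Instances.** An instance consists of secrets $s_j\in\mathcal C$ and hazard probabilities $u_k\in[0,1]$. An action in layer $k$ has $u(a)=u_k$. It is *accepted* if it presents $s_k$, and its bonus is then
$$\phi=\tfrac14+\tfrac k{2n}+\tfrac14v\,\mathrm{sgn}(s_{j,i}).$$
All other actions have bonus zero. With $\Gamma_k=\Gamma_{k,s_k}$, this gives
$$f=\sum_{k=1}^n\nu_k(x)\Gamma_kQ_k,\qquad Q_k=\frac14+\frac k{2n}+\frac1{40n}\sum_{|j-k|\le2}\langle z_j,s_j\rangle .\tag{3}$$
Wherever $\prod_jA(z_j)>0$, we have $1/4\le Q_k\le1$, and $Q_k-Q_{k-1}\ge1/(4n)$ for $k\ge2$.

Fix $\bar s\in\mathcal C$. For $3\le k\le n$, draw $s_k$ uniformly from $\mathcal C$ and $u_k$ from $\mathrm{Beta}(b,b)$, all independently. All other secrets equal $\bar s$, and $u_0=u_1=u_2=1/2$. It suffices to prove the bounds on average over this prior.

The initial parameter has $x=2$, $y=0$, and $z_j=\bar s$ for all $j$. It uses only layers 1 and 2, so $h(\theta_0)=1/2$ and $f(\theta_0)\ge1/4$.

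**Step 1: The assumptions hold uniformly in $n$.** Call a $[0,1]$-valued function $\psi$ *tame* if $|\partial_e^l\psi|\le C\sqrt{\psi(1-\psi)}$ for $l=1,2,3$ and all unit directions $e$. By (F3) and the chain and product rules, $A$ and $AB_w$ are tame.

Let $\psi=\prod_j\psi_j(z_j)$ have tame factors, and let $e_j$ be the part of $e$ in block $j$. The product rule gives
$$|\partial_e^l\psi|\le C\sum_{1\le|S|\le3}\ \prod_{j\in S}\|e_j\|\sqrt{\psi_j(1-\psi_j)}\ \prod_{j\notin S}\psi_j .$$
Over these sets $S$, we have $\sum_S\prod_{j\in S}\|e_j\|^2\le3$. So Cauchy–Schwarz yields
$$|\partial_e^l\psi|^2\le C\psi\sum_{S\ne\emptyset}\ \prod_{j\in S}(1-\psi_j)\prod_{j\notin S}\psi_j=C\psi(1-\psi).$$
Thus $\Gamma_{k,w}$ is tame with an absolute constant. So is $1-\sum_w\Gamma_{k,w}$, because the summands have disjoint closed supports.

Each action probability is therefore a product of at most four factors in $[0,1]$, times $1/(5b)$ if a key is presented. The first three derivatives of each factor are bounded by a constant times its square root. For the probe factor this holds because $|z_{j,i}|\le1.03$ whenever a key can be presented.

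At any $\theta$, at most $60b$ actions with a key and six without one have positive probability. The derivatives of the other action probabilities vanish up to order three. Hence, summing over actions of positive probability,
$$\sum_{a,\iota}\frac{\|\nabla^l\pi_\theta(a,\iota)\|^2}{\pi_\theta(a,\iota)}\le C,\qquad l=1,2,3 .$$
Returns lie in $[0,1]$, so Cauchy–Schwarz bounds the first three derivatives of $J_r$ and $J_c$. The same display bounds the second moments of the likelihood-ratio estimates, which multiply the return by $\nabla^l\pi_\theta/\pi_\theta$. Together with Lemma IV.3, this proves Assumptions 1–4 with an absolute $K_0$.

**Step 2: At every $\epsilon$-solution, $z_n$ points to $s_n$.** By Lemma IV.3, $f\ge1/8$ and $\|\nabla f\|\le20K_0c_0/n$. In particular, $\Gamma:=\prod_jA(z_j)\ge1/8$. Put $m=[x]_n$.

Suppose $\langle z_j,s_j\rangle<0.95$ for some $j$ with $|j-m|\le1$. Move block $j$ in the direction $e=s_j-z_j$, which has norm at most 3. Then $\partial_eB_{s_j}(z_j)\ge0$. Also $\partial_eA(z_j)\ge0$, because $\nabla A$ vanishes on the unit ball and $\langle e,z_j\rangle<0$ outside it.

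Every layer with $\nu_k(x)>0$ has $|k-j|\le2$, so $\partial_eQ_k\ge1/(800n)$. By (3), $\partial_ef\ge f/(800n)$. For small $c_0$ this contradicts the bound on $\nabla f$.

Thus $\langle z_j,s_j\rangle\ge0.95$ whenever $|j-m|\le1$. In particular, $\Gamma_k=\Gamma$ for all layers $k\ge1$ with $|k-m|\le1$.

Now suppose $m<n$, so that $x<n$. We have $1/8\le f\le\chi(x-1)$, and $\chi$ is convex on $[-1,0]$, so $x\ge1/4$. By (F1), with the convention $\Gamma_0Q_0=0$,
$$\partial_xf=\sum_{k=1}^n\chi'(x-k)\,(\Gamma_kQ_k-\Gamma_{k-1}Q_{k-1}).$$
Only $k\in\{m,m+1\}$ contribute, and their differences are at least $\Gamma/(4n)$. One contributing $k$ has $|x-k|\le3/4$. Hence $\partial_xf\ge\chi'(3/4)/(32n)$, which is again a contradiction for small $c_0$. So $m=n$, and the claim follows.

**Step 3: Many blocks must be probed many times.** Say that block $j$ is *found* in the first round in which $z_j$ points to $s_j$. A *test* of $j$ is an accepted action whose probe has block $j$.

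Fix $3\le j\le n$. Condition on all randomness except $s_j$, including the method's seed and the random numbers that generate trajectories. Before $j$ is found, no action in layer $j$ is accepted. The feedback then depends on $s_j$ only through one sign for each test of $j$.

Given these signs and the round in which $j$ is found, one can replay the run and read $s_j$ from $z_j$. So $j$ is found after at most $b/16$ tests for at most $(T+1)2^{b/16+1}$ values of $s_j$. A union bound over $j$ gives total probability at most
$$n(T+1)2^{b/16+1}\exp(-b/8)=o(1).$$

Let $\mathcal D$ be the set of blocks in $\{3,\dots,n\}$ that are found by round $T$. By Step 2, with probability at least $1/2-o(1)$,
$$n\in\mathcal D,\ \text{ and each }j\in\mathcal D\text{ is tested more than }b/16\text{ times before it is found.}\tag{4}$$

A test of $j$ requires a block $k\ge1$ with $|k-j|\le2$ to have been found already. Under (4), we can start at block $n$ and repeatedly pass to such a block that was found strictly earlier. This process must reach $\{1,2\}$. Its steps have length at most two, so $\mathcal D$ meets every pair of consecutive integers in $\{3,\dots,n\}$.

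Each round tests at most one block, which gives $T\ge cn^3$.

**Step 4: A potential for the visited layers.** Put $m_t=[x_t]_n$ and
$$G_t(j)=\sum_{\tau<t}2^{-|j-m_\tau|},\qquad\Phi_t=\sum_{n/2\le j\le n}\min\{1,G_t(j)/b\}.$$
A test of $j$ in round $\tau$ has $|m_\tau-j|\le3$. Under (4), each $j\in\mathcal D$ thus has $G_T(j)\ge b/128$. At least $n/5$ of these blocks lie in $[n/2,n]$, so
$$\Phi_T\ge n/640.\tag{5}$$

Write $G=G_t(m_t)$. The triangle inequality gives $G_t(j)\ge2^{-|j-m_t|}G$. So term $j$ of the potential can grow in round $t$ only if $2^{-|j-m_t|}G<b$, and it grows by at most $2^{-|j-m_t|}/b$. Summing the geometric series on both sides of $m_t$,
$$\Phi_{t+1}-\Phi_t\le\min\Big\{\frac3b,\frac4G\Big\}\le\frac7{b+G}.\tag{6}$$
Rounds with $m_t\le2$ add at most $T2^{3-n/2}\le1$ to the potential in total.

**Step 5: Growth of the potential forces a residual.** Let $\mathcal F_t$ contain the method's seed, all secrets, and the trajectories before round $t$. It determines $\theta_t$ and $\Phi_{t+1}$.

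The likelihood factorizes over layers, so given $\mathcal F_t$ the variables $u_3,\dots,u_n$ have independent Beta laws. Let $\bar u_{k,t}$ be their means. Each mean is a martingale in $t$, and $\mathrm{Var}(u_k)\le1/(8b)$. By Kolmogorov's inequality and a union bound, all the means stay in $[1/4,3/4]$ with probability at least $1-2n/b=1-2/n$.

Let $I_t$ be the indicator that $m_t\ge3$ and $\bar u_{m_t,t}\in[1/4,3/4]$. By (4) and (5), with probability at least $1/4$,
$$\sum_{t<T}I_t(\Phi_{t+1}-\Phi_t)\ge n/640-1.\tag{7}$$

Suppose $I_t=1$. By (F2), layer $m_t$ has been drawn at most $2G$ times before round $t$. Hence
$$\mathrm{Var}(u_{m_t}\mid\mathcal F_t)\ge\frac{3/16}{2b+2G+1}\ge\frac1{16(b+G)}.$$
A log-concave density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$ [17, Lemma 5.5]. The posterior density of $u_{m_t}$ is log-concave, so it is at most $4\sqrt{b+G}$.

By (1) and (F2), $\delta_t$ equals a multiple of $u_{m_t}$, with coefficient at least $1/8$, plus a conditionally independent term. Its conditional density is therefore at most $32\sqrt{b+G}$. So $|\delta_t|\ge1/(128\sqrt{b+G})$ with conditional probability at least $1/2$. For $q\in\{1,2\}$, (6) now gives
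$$\mathbb E\big[|\delta_t|^q\mid\mathcal F_t\big]\ge\frac{c\,I_t}{(b+G)^{q/2}}\ge\frac{c\,n^{2-q}I_t}{b+G}\ge\frac c7\,n^{2-q}I_t(\Phi_{t+1}-\Phi_t).$$
Summing over $t$ and using (7) yields $R_q\ge cn^{3-q}$. ∎

### B. Proof of Theorem VI.1

The hypothesis gives $\alpha\le\epsilon/(4K^3)$. Suppose $|\delta_t|\le K\alpha^2$, which holds at $t=0$. Then $\|g_c\|\ge1/K$, so the normal part of (2) has length at most $K^2\alpha^2\le\alpha$. Hence $\|\Delta\|^2\le2\alpha^2$. Since $\langle g_c,\Delta\rangle=-\delta_t$, smoothness gives $|\delta_{t+1}|\le K\alpha^2$.

Each step raises $J_r$ by at least
$$\alpha\epsilon-K^3\alpha^2-K\alpha^2\ge\alpha\epsilon/2=2/T .$$
As $J_r\in[0,1]$, the method stops within $T/2$ steps. The stopping point is an $\epsilon$-solution because $K\alpha^2\le\epsilon$. ∎

### C. Proof of Theorem VI.2

**Lemma C.1.** Let $e_{t+1}=(1-a)e_t+a\xi_t$ in a Euclidean space, with $0<a\le1$ and $\mathbb E\|e_0\|^2\le L^2a$. Given the past, suppose $\xi_t$ has mean $\bar\xi_t$ with $\|\bar\xi_t\|\le L\sqrt a$, and total variance at most $L^2$. Then $\mathbb E\|e_t\|^2\le2L^2a$. For $\rho\ge L\sqrt a$,
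$$\Pr\Big(\max_{t\le N}\|e_t\|\ge2\rho\Big)\le L^2(a+Na^2)/\rho^2 .$$

*Proof.* By convexity, $\mathbb E\|e_{t+1}\|^2\le(1-a)\mathbb E\|e_t\|^2+2L^2a^2$. This gives the first claim by induction.

The function $V(e)=(\|e\|-\rho)_+^2$ is convex, has a 2-Lipschitz gradient, and vanishes at $\bar\xi_t$. So
$$\mathbb E[V(e_{t+1})\mid\text{past}]\le V\big((1-a)e_t+a\bar\xi_t\big)+L^2a^2\le V(e_t)+L^2a^2 .$$
Apply the maximal inequality to the nonnegative supermartingale $V(e_t)+(N-t)L^2a^2$. ∎

In the rest of this proof, $t$ counts iterations of step 2. Put $\omega=\sqrt\kappa/\epsilon$. In both cases of the theorem, taking $C$ large makes $\omega$ smaller than any prescribed constant. We also have $\eta\ge1$, $\alpha\eta\le1$, and $\kappa^2/\alpha\le\sqrt\kappa$. Before an abort, $\|\Delta_t\|\le\sqrt2\alpha$.

**Estimation errors.** Let $e^0_t=\hat\delta_t-\delta_t$ and $e^\diamond_t=\hat g_{\diamond,t}-g_\diamond(\theta_t)$. These obey the recursion of Lemma C.1, with $a=\alpha$ and $a=\kappa$ respectively, and with
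$$\xi^0_t=\tilde\delta-\delta_t+\frac{\langle\tilde g_c,\Delta_t\rangle-(\delta_{t+1}-\delta_t)}{\alpha},$$
$$\xi^\diamond_t=\tilde g_\diamond-g_\diamond(\theta_t)+\frac{\tilde H_\diamond\Delta_t-(g_\diamond(\theta_{t+1})-g_\diamond(\theta_t))}{\kappa}.$$
After an abort, we continue the recursions with $\xi=0$.

The step $\Delta_t$ is fixed before the trajectory is drawn. By Taylor's theorem, the conditional mean of $\xi_t^0$ is at most $K\alpha$ in absolute value. That of $\xi_t^\diamond$ has norm at most $K\alpha$ under Assumption 4, and at most $\sqrt2K\alpha/\kappa=\sqrt2K\sqrt\kappa$ otherwise. All conditional variances are at most $9K^2$. The lemma applies with $L=3K$ and gives
$$\mathbb E|e^0_t|^2\le C\alpha,\qquad\mathbb E\|e^\diamond_t\|^2\le C\kappa .$$

**Residual.** Since $\langle\hat g_{c,t},\Delta_t\rangle=-\alpha\eta\hat\delta_t$, smoothness gives
$$|\delta_{t+1}|\le(1-\alpha\eta)|\delta_t|+\alpha\eta Z_t,\qquad Z_t=|e^0_t|+\frac{2\|e^c_t\|+K\alpha}{\eta}.\tag{8}$$
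Here $\mathbb EZ_t^2\le C\alpha$, because $\kappa/\eta^2=\alpha$.

Until an abort, $|\delta_t|$ is thus bounded by a combination of $Z_0,\dots,Z_{t-1}$ with deterministic nonnegative weights of total at most one. During initialization and after an abort, the residual is zero. So $\mathbb E\delta^2\le C\alpha\le C/(\epsilon T)$ in every round, including those of step 3.

**Aborts are unlikely.** Put $\rho=1/(18K)$. Let $\mathcal E$ be the event that $\|e^c_t\|<2\rho$ and $\eta|e^0_t|<2\rho$ for all $t\le N$. By Lemma C.1,
$$1-\Pr(\mathcal E)\le C(\kappa+N\kappa^2)+C\eta^2(\alpha+N\alpha^2)\le C\omega .$$
On $\mathcal E$, (8) and $K\alpha\le\rho$ give $\eta|\delta_t|\le7\rho$. Hence $\eta|\hat\delta_t|\le9\rho=1/(2K)$. Assumption 2 then gives $\|\hat g_{c,t}\|\ge1/K-2\rho\ge1/(2K)$. So no abort occurs on $\mathcal E$.

**Reward.** The orthogonal projections onto the lines through $g_c$ and $\hat g_c$ differ in norm by the sine of their angle, which is at most $\|e^c\|/\|g_c\|$. Whenever $|\delta|\le1/K$ and $\hat g_c\ne0$, it follows that
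$$\|\hat g_r^\perp-g_r^\perp\|\le\|e^r\|+K^2\|e^c\| .\tag{9}$$
On $\mathcal E$, smoothness therefore gives
$$J_r(\theta_{t+1})-J_r(\theta_t)\ge\alpha\big(\|g_r^\perp(\theta_t)\|-W_t\big),$$
where $W_t=2\|e^r_t\|+K^2\|e^c_t\|+2K^2\eta|\hat\delta_t|+K\alpha$.

The moment bounds above give $\mathbb E[W_t\mathbf 1_{\mathcal E}]\le C\sqrt\kappa$. Since $N\alpha=10/\epsilon$, Markov's inequality shows that, with probability at least $1-C\omega$, the event $\mathcal E$ holds and $\alpha\sum_tW_t\le1/20$. In that case every iterate has $J_r\ge J_r(\theta_0)-1/20$, and
$$\frac1N\sum_{t<N}\|g_r^\perp(\theta_t)\|\le\frac{1.05}{N\alpha}=0.105\,\epsilon .$$
The selected parameter then has $\|g_r^\perp\|>\epsilon$ with conditional probability at most $0.105$. It has $|\delta|>\epsilon$ with probability at most $C\alpha/\epsilon^2\le C\omega^2$. For small $\omega$, the total failure probability is below $1/2$. ∎

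### D. Proof of Theorem VI.5

The method starts extremely slowly and accelerates, so that most rounds occur while its estimates are still very precise.

**The method.** Let $M=\lceil\epsilon^{-3}\rceil$, and let $N$ be the least integer with $\sum_{i=M}^N1/i\ge5\Lambda/\epsilon$. Then $N\le M\exp(5\Lambda/\epsilon)$. Initialize $\hat g_r,\hat g_c$ by averaging $\lceil\Lambda^2N\rceil$ estimates at $\theta_0$.

Number the steps backward, $i=N,N-1,\dots,M$. Stop if $\|\hat g_r^\perp\|\le\epsilon/2$, if $\hat g_c=0$, or if the steps run out. Otherwise draw one trajectory and set
$$\Delta=\frac1{\Lambda i}\frac{\hat g_r^\perp}{\|\hat g_r^\perp\|},\qquad\hat g_\diamond\leftarrow\hat g_\diamond+\tilde H_\diamond\Delta,\qquad\theta\leftarrow\theta+\Delta .$$
After stopping, wait at $\theta_0$, and execute the stopping point in round $T$. The whole procedure fits in $\exp(C\Lambda/\epsilon)$ rounds.

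**Residual.** Before step $i$, each gradient error is a martingale with second moment at most $2K^2/(\Lambda^2i)$, plus Taylor remainders of total norm at most $K/(\Lambda^2i)$. Let $E_i$ be the largest gradient error up to that time. Doob's inequality gives $\|E_i\|_{L^2}\le C/(\Lambda\sqrt i)$.

Since $\langle\hat g_c,\Delta\rangle=0$, all residuals through step $i$ are bounded in absolute value by
$$\sum_{j=i}^N\Big(\frac{E_j}{\Lambda j}+\frac K{\Lambda^2j^2}\Big).$$
This sum has $L^2$ norm at most $C/(\Lambda^2\sqrt i)$. Hence
$$R_2\le C\Lambda^{-4}\sum_{i=M}^N\frac1i\le\frac C{\Lambda^3\epsilon}.$$

**Correctness.** Take $i=M$ and apply Chebyshev's inequality. With probability at least $1-C\epsilon$, all gradient errors and residuals are at most $\epsilon/(8K^2)$. On this event $\hat g_c$ never vanishes, and each step raises $J_r$ by at least
$$\|\Delta\|\,(\epsilon/2-\epsilon/8-K/M)\ge\|\Delta\|\,\epsilon/4 .$$
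The available steps have total length at least $5/\epsilon$, and $J_r\in[0,1]$. So the method stops with $\|\hat g_r^\perp\|\le\epsilon/2$. By (9), the stopping point is an $\epsilon$-solution. ∎
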